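\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,float,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\spm}{\sum\nolimits^{\pm}}
\begin{document}
\title{A Haldane Correction of Infinite Order for the Pointwise Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise odds ratio measures the association between two binary variables at a given value of a continuous covariate. Hui and Geenens estimate its logarithm from four kernel-weighted counts, adding a constant to each count to cancel the first term of the bias caused by small counts. We ask whether the kernel can be chosen so that this one constant cancels every term. It can, and up to scale and rearrangement in only one way: the kernel must be the inverse of Dickman's function from number theory. This part of the bias is then exponentially small and has an exact finite-sample formula. For every other kernel we obtain the same bias by an explicit modification of the logarithm, and we determine the best exponent that an estimator with bounded mean squared error can achieve. For a power $OR^\tau$ of the odds ratio, added constants can cancel every term if and only if $1/\tau$ is an integer. Finally, we show that the Dickman kernel needs strictly less smoothness than any other kernel for the amended estimator to give root-$n$ inference on an averaged log odds ratio.
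\end{abstract}

\section{Introduction}
Let $R$ and $S$ be the row and column variables of a $2\times2$ table, with cell probabilities $p_{ij}$ and odds ratio
\[
OR=\frac{p_{11}p_{22}}{p_{12}p_{21}}.
\]
The logarithm of a count is a biased estimator of the logarithm of its mean, and it is customary to add $1/2$ to every cell before estimating $\log(OR)$ (Haldane, 1955; Anscombe, 1956). The bias has an expansion in inverse powers of the expected counts. Adding $1/2$ removes the first term, and no constant removes the first two (see Gart and Zweifel, 1967; Gart et al., 1985).

When a continuous covariate $X$ is also recorded, the association at $X=x$ is described by the pointwise odds ratio $OR(x)$ of Geenens and Simar (2010). Hui and Geenens (2012) estimated it by kernel regression and found the counterpart of Haldane's correction, which amounts to adding $\frac12\int K^2$ to each weighted count, $K$ being the kernel. Again the first term disappears. Their setting, however, has a freedom that the classical table lacks: all the later terms depend on $K$, which is ours to choose. Is there a kernel for which their correction removes all of them?

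Earlier work on higher-order bias changes the correction instead. Adjusted scores remove one term (Firth, 1993), while the jackknife, the bootstrap and Taylor corrections can remove any fixed number (see Jiao and Han, 2020). The leading term for the logarithm of a kernel density estimator was studied by Joe (1989) and Hall and Morton (1993). For \emph{unweighted} counts much more is known. Replacing the logarithm by the digamma function leaves an exponentially small bias, a fact in regular use in entropy estimation (see Gorle and Weissman, 2026, for a recent instance). Grassberger (2003) doubled the exponent with a term depending on the parity of the count, and observed numerically that further bias reduction inflates the statistical error. Exact unbiasedness is available under inverse binomial sampling (Mendo, 2024). These constructions rely on integer counts, and we know of no counterpart for kernel weights.

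In this paper, we show that the question has a positive answer and that the answer is essentially unique (Theorem \ref{thm:dickman}). We also extend Grassberger's exponentially small bias to arbitrary kernels, and prove that his exponent cannot be improved. We then determine the powers of the odds ratio for which added constants can be equally effective, and use the results to build confidence intervals for an averaged log odds ratio. All proofs are in Appendix \ref{app}.

\section{The pointwise odds ratio and its bias}\label{sec:setup}
Let $X\in\mathbb R^d$ have density $f$, and put $p_{ij}(x)=P(R=i,S=j\mid X=x)$ and $q_{ij}=fp_{ij}$. Writing $\spm$ for $\sum_{i,j=1}^2(-1)^{i+j}$, the pointwise log odds ratio is
\[
\theta(x)=\log(OR(x))=\spm\log q_{ij}(x).
\]
The following assumptions are in force throughout.

\begin{ass}
The observations $(X_k,R_k,S_k)$, $k=1,\dots,n$, are independent copies of $(X,R,S)$. In asymptotic statements, the bandwidth satisfies $h\to0$ and $\lambda=nh^d\to\infty$.
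\end{ass}

\begin{ass}\label{ass:K}
The kernel $K$ is a probability density, symmetric about $0$ and vanishing outside the unit ball, with $\int K^k<\infty$ for every $k\geq1$.
\end{ass}

Let $\nu_0=\int K^2$ and $V=|\{K>0\}|$, where $|\cdot|$ denotes volume. For $a>0$, define the weighted counts and the amended estimator by
\begin{equation}\label{eq:est}
T_{ij}(x)=\sum_{k=1}^nK\Big(\frac{X_k-x}{h}\Big)1\{R_k=i,S_k=j\},\qquad
\widetilde\theta(x)=\spm\log(T_{ij}(x)+a).
\end{equation}
Hui and Geenens (2012) recommend adding $\nu_0/(2\lambda f(x))$ to each Nadaraya--Watson estimate of $p_{ij}(x)$. When $f$ is estimated with the same kernel and bandwidth, their estimator is exactly (\ref{eq:est}) with $a=\nu_0/2$.

We call $x+h\{K>0\}$ the \emph{window}, and say that it is \emph{flat} if the four $q_{ij}$ are equal on it to their values at $x$, assumed positive. Put
\[
\mu_{ij}=\lambda Vq_{ij}(x),\qquad \mu_*=\min_{i,j}\mu_{ij}.
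\]
In a flat window, $\mu_{ij}$ is the mean of the unweighted count $N_{ij}$. There is then no smoothing bias, and all the bias comes from taking logarithms of finite counts. To describe it, let
\begin{equation}\label{eq:ck}
c_k=\frac{(-1)^k}{k}\int\Big\{K^{k+1}-\frac{(K+a)^{k+1}-a^{k+1}}{k+1}\Big\}\,du,\qquad k\geq1.
\end{equation}
The \emph{order} $r$ of the pair $(K,a)$ is the least $k$ with $c_k\ne0$, and $r=\infty$ if there is none.

\begin{thm}\label{thm:bias}
Let the $q_{ij}$ be positive and twice continuously differentiable near $x$. If $r<\infty$, then
\[
E\widetilde\theta(x)-\theta(x)=h^2b(x)+o(h^2)+\frac{c_r}{\lambda^r}\spm\frac1{q_{ij}(x)^r}+o(\lambda^{-r}),
\]
where $b(x)=\frac12\spm q_{ij}(x)^{-1}\int u^t\nabla^2q_{ij}(x)u\,K(u)\,du$. The first two terms are absent if the $q_{ij}$ are constant near $x$.
\end{thm}

Since $c_1=a-\nu_0/2$, the amendment of Hui and Geenens is the one that gives $r\geq2$. With it, $c_2=\frac13\int K^3-\frac38\nu_0^2$. This happens to vanish for the triangular kernel, which therefore has $r\geq3$.

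\section{An amendment of infinite order for $\log(OR(x))$}
\subsection{Motivation}
Rather than solve the equations $c_k=0$ one at a time, we first ask which function of $T_{ij}$ ought to be used for a given kernel. The function
\[
\Phi(t)=\int\big(1-e^{-tK(u)}\big)\,du
\]
maps $[0,\infty)$ increasingly onto $[0,V)$. Let $t(v)$ be its inverse, and define
\begin{equation}\label{eq:gK}
g_K(y)=\int_0^V\big(1-e^{-y\,t(v)}\big)\frac{dv}{v},\qquad \check\theta(x)=\spm g_K(T_{ij}(x)).
\end{equation}
For a uniform kernel, $g_K(T_{ij})$ is the harmonic number $H_{N_{ij}}=\sum_{k\le N_{ij}}1/k$, so $\check\theta$ is the digamma estimator. Its bias formula carries over to every kernel.

\begin{thm}\label{thm:exact}
In a flat window, for every $n$ and $h$,
\begin{equation}\label{eq:exact}
E\check\theta(x)-\theta(x)=\spm\int_{\mu_{ij}/n}^1\frac{(1-y)^n}{y}\,dy,
\end{equation}
which is at most $2e^{-\mu_*}/\mu_*$ in absolute value. If instead the $q_{ij}$ are positive and twice continuously differentiable near $x$, then
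\[
E\check\theta(x)-\theta(x)=h^2b(x)+o(h^2)+O(e^{-\mu_*})
\quad\text{and}\quad \check\theta(x)-\widetilde\theta(x)=O_P(\lambda^{-1}).
\]
\end{thm}

It is thus enough to find a kernel for which $g_K$ is a shifted logarithm.

\subsection{Choosing $K$}
Dickman's function $\rho$ is the continuous solution of
\[
\rho(y)=1\quad(0\le y\le1),\qquad y\rho'(y)=-\rho(y-1)\quad(y>1).
\]
It gives the limiting proportion of the integers up to $N$ with no prime factor above $N^{1/y}$. Let $\gamma$ be Euler's constant. Our main result is the following.

\begin{thm}\label{thm:dickman}
For a kernel $K$ and a constant $a>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Whenever the $q_{ij}$ are positive and constant near $x$, the bias of $\widetilde\theta(x)$ is $O(\lambda^{-k})$ for every $k$.
\item[(ii)] The pair $(K,a)$ has order $r=\infty$.
\item[(iii)] $|\{K>y\}|=a^{-1}e^{-\gamma}\rho(y/a)$ for all $y\geq0$.
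\item[(iv)] $g_K(y)=\log(1+y/a)$ for all $y\geq0$.
\end{enumerate}
In that case $a=\nu_0/2$ and $\widetilde\theta=\check\theta$, so Theorem \ref{thm:exact} applies to the estimator of Hui and Geenens.
\end{thm}

Condition (iii) determines $K$ up to a change of bandwidth and a rearrangement of its values. The radially decreasing solution on the unit ball, of volume $V$, is the \emph{Dickman kernel}
\begin{equation}\label{eq:KD}
K_D(u)=\frac{e^{-\gamma}}{V}\,\rho^{-1}(\|u\|^d),\qquad 0<\|u\|<1,
\end{equation}
where $\rho^{-1}$ maps $(0,1)$ onto $(1,\infty)$. For $d=1$ it equals $\frac12e^{1-\gamma-|u|}$ on $1-\log2\le|u|<1$. It is unbounded at the origin, though it grows more slowly than $\log(1/|u|)$. In particular, no bounded kernel has infinite order. The constant $a$ is the limit of $K_D$ at the boundary, so the correction adds to each cell one observation placed at the edge of the window.

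The theorem also has a probabilistic form. If $W_1,W_2,\dots$ are independent with $P(W_i>y)=\rho(y)$, then
\begin{equation}\label{eq:harm}
E\log(1+W_1+\dots+W_k)=1+\frac12+\dots+\frac1k\qquad\text{for every }k\geq1.
\end{equation}
In a flat window the weights $K_D/a$ have the law of $W_1$. Their randomness turns the logarithm, on average, into a harmonic number.

\subsection{Comparison with standard kernels}
Table \ref{tab} lists the order and leading coefficient of several univariate kernels. It also gives the usual efficiency, namely the value of $\nu_0(\int u^2K)^{1/2}$ for the Epanechnikov kernel divided by its value for $K$ (Wand and Jones, 1995). For $K_D$ that value is $(\frac13e^{-3\gamma}\int_0^\infty\rho^3)^{1/2}$, and quadrature gives $\int_0^\infty\rho^3\approx1.311$. The resulting efficiency of $0.965$ exceeds the $0.951$ of the Gaussian kernel, and the $0.930$ of the uniform kernel required by the digamma estimator.

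\subsection{The size of the remainder}\label{sec:rem}
Here and in Section \ref{sec:pow} we use \emph{Poisson sampling}: the sample size is Poisson with mean $n$, which makes the four cells independent. Write $E_1(z)=\int_z^\infty e^{-y}y^{-1}dy$. Part (a) below applies the parity term of Grassberger (2003) to $\check\theta$, and part (b) shows that the resulting exponent is the best possible.

\begin{thm}\label{thm:opt}
Under Poisson sampling, consider all $n$ and all flat windows with $\mu_*\geq1$.
\begin{enumerate}
\item[(a)] For every kernel, the estimator
\[
\check\theta(x)-\spm(-1)^{N_{ij}}\int_0^1\frac{y^{N_{ij}}}{1+y}\,dy
\]
has bias $\spm E_1(2\mu_{ij})=O(e^{-2\mu_*})$ and uniformly bounded mean squared error.
\item[(b)] Let $\widehat\theta_n$ be any estimators based on the observations in the window. If their mean squared error is uniformly bounded and their bias is uniformly $O(e^{-c\mu_*})$, then $c\le2$.
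\end{enumerate}
\end{thm}

Each parity term is at most $1/(N_{ij}+1)$ in absolute value, so it does not affect the limit distribution.

\section{Powers of the odds ratio}\label{sec:pow}
A correction suited to $\log(OR)$ need not suit $OR$ itself. For the latter, Jewell (1986) adds $1$ to the two counts in the denominator and nothing to the others. To treat a general power, consider one cell whose density $q$ is constant and positive near $x$. We say that $(K,a)$ has \emph{infinite order for the power $\alpha$} if
\[
E(T+a)^\alpha=(\lambda q)^\alpha\{1+O(\lambda^{-k})\}\qquad\text{for every }k.
\]

\begin{thm}\label{thm:pow}
Assume Poisson sampling.
\begin{enumerate}
\item[(a)] Let $\alpha<1$ and $\alpha\neq0$. A pair $(K,a)$ with $a>0$ and of infinite order for the power $\alpha$ exists if and only if
\[
\alpha\in(0,1)\cup\{-1,-\tfrac12,-\tfrac13,\dots\}.
\]
The volumes $|\{K>y\}|$ are then determined by $a$ and $\alpha$, and $a=(1-\alpha)\nu_0/2$. In terms of the upper incomplete gamma function,
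\[
E(T+a)^\alpha=(\lambda q)^\alpha\Big\{1-\frac{\Gamma(-\alpha,\lambda Vq)}{\Gamma(-\alpha)}\Big\}.
\]
\item[(b)] Let $\tau>0$, and estimate $OR(x)^\tau$ by
\[
\Big\{\frac{(T_{11}+a_{11})(T_{22}+a_{22})}{(T_{12}+a_{12})(T_{21}+a_{21})}\Big\}^{\tau},
\qquad a_{11},a_{22}\geq0,\quad a_{12},a_{21}>0,
\]
where each cell may have its own kernel. The kernels and constants can be chosen to make the bias $O(\lambda^{-k})$ for every $k$, whenever the $q_{ij}$ are positive and constant near $x$, if and only if $1/\tau$ is an integer.
\end{enumerate}
\end{thm}

For $\alpha=-1$ the kernel is uniform, and we recover Jewell's correction. For $0<\alpha<1$, comparing Lemma \ref{lem:ode} with equation (4.8) of Handa (2009) gives $|\{K>y\}|=V\,P(yP_1<a)$. Here $P_1$ is the largest atom of the Poisson--Dirichlet distribution with parameters $(\alpha,1)$ of Pitman and Yor (1997). The Dickman kernel is the case $\alpha=0$ of this formula.

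\section{Confidence intervals for an averaged log odds ratio}\label{sec:ci}
At a single point, a bias of order $\lambda^{-2}$ is small beside a standard deviation of order $\lambda^{-1/2}$. The order of the correction matters when many local estimates are averaged, since averaging reduces only the variance. Let $X$ take values in $[0,1]^d$, and let $w$ be a given Lipschitz function with compact support in $(0,1)^d$ and $\int w=1$. Put
\[
\Theta=\int w\theta,\qquad \widetilde\Theta=\int w\widetilde\theta,\qquad \check\Theta=\int w\check\theta.
\]
For $0<s\le1$ and a fixed $A\geq8$, let $\mathcal P_s$ be the class of distributions with $A^{-1}\le q_{ij}\le A$ and $|q_{ij}(x)-q_{ij}(y)|\le A\|x-y\|^s$ on $[0,1]^d$.

\begin{thm}\label{thm:avg}
\begin{enumerate}
\item[(a)] For each distribution in $\mathcal P_s$, both $\sqrt n(\widetilde\Theta-E\widetilde\Theta)$ and $\sqrt n(\check\Theta-E\check\Theta)$ converge in law to $N(0,\sigma^2)$, where $\sigma^2=\sum_{i,j}\int w^2/q_{ij}$. The estimator $\widehat\sigma^2=\lambda\sum_{i,j}\int w^2/(T_{ij}+a)$ is consistent.
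\item[(b)] If $r<\infty$, then $\sup_{\mathcal P_s}|E\widetilde\Theta-\Theta|\asymp h^{2s}+\lambda^{-r}$.
\item[(c)] For every kernel, $\sup_{\mathcal P_s}|E\check\Theta-\Theta|=O(h^{2s}+e^{-\lambda V/A})$.
\end{enumerate}
\end{thm}

By (b), a pair of finite order admits a bandwidth with maximal bias $o(n^{-1/2})$ if and only if
\begin{equation}\label{eq:thr}
s>\frac{d}{4-2/r}.
\end{equation}
With the Dickman kernel, (c) applies to $\widetilde\Theta$. Take $h^d=(\log n)^2/n$, which involves neither $s$ nor $A$. Then $\widetilde\Theta\pm1.96\,\widehat\sigma/\sqrt n$ is an asymptotic $95\%$ confidence interval whenever $s>d/4$. For example, with three covariates and Lipschitz $q_{ij}$, no pair of order two satisfies (\ref{eq:thr}), whereas the Dickman kernel needs only $s>3/4$.

The value $d/4$ is the familiar threshold for root-$n$ estimation of nonlinear integral functionals of a density. It is usually reached through quadratic and cubic corrections (Birg\'e and Massart, 1995; Kerkyacharian and Picard, 1996). Here it is reached by adding a constant to a plug-in estimator.

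\section{Concluding remarks}
We have shown that the amendment of Hui and Geenens has infinite order for essentially one kernel, at a cost of $3.5\%$ in efficiency when $d=1$. The smoothing bias $h^2b(x)$ remains. Because $K_D$ is unbounded, the estimated curve has integrable spikes at the observations, so this kernel is suited to evaluation at fixed points and to averaging. For plotting, $\check\theta$ with a bounded kernel has the same exponentially small remainder, and the triangular kernel gains one order with no change to the estimator.

We have not studied data-driven bandwidths or finite-sample coverage. Theorems \ref{thm:opt} and \ref{thm:pow} are proved only under Poisson sampling. Since the bias calculations treat one cell at a time, they apply equally to any log-linear contrast in a larger table.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
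\item Anscombe, F. J. (1956). On estimating binomial response relations. \emph{Biometrika} 43, 461--464.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Firth, D. (1993). Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80, 27--38.
\item Gart, J. J., Pettigrew, H. M. and Thomas, D. G. (1985). The effect of bias, variance estimation, skewness and kurtosis of the empirical logit on weighted least squares analyses. \emph{Biometrika} 72, 179--190.
\item Gart, J. J. and Zweifel, J. R. (1967). On the bias of various estimators of the logit and its variance with application to quantal bioassay. \emph{Biometrika} 54, 181--187.
\item Geenens, G. and Simar, L. (2010). Nonparametric tests for conditional independence in two-way contingency tables. \emph{J. Multivariate Anal.} 101, 765--788.
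\item Gorle, A. and Weissman, T. (2026). A Poisson transition and bias law for KSG mutual-information estimation. arXiv:2610.37941.
\item Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.
\item Haldane, J. B. S. (1955). The estimation and significance of the logarithm of a ratio of frequencies. \emph{Ann. Hum. Genet.} 20, 309--311.
\item Hall, P. and Morton, S. C. (1993). On the estimation of entropy. \emph{Ann. Inst. Statist. Math.} 45, 69--88.
\item Handa, K. (2009). The two-parameter Poisson--Dirichlet point process. \emph{Bernoulli} 15, 1082--1116.
\item Hui, F. K. C. and Geenens, G. (2012). A nonparametric measure of local association for two-way contingency tables. arXiv:1211.3460.
\item Jewell, N. P. (1986). On the bias of commonly used measures of association for $2\times2$ tables. \emph{Biometrics} 42, 351--358.
\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 4392--4418.
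\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. \emph{Ann. Inst. Statist. Math.} 41, 683--697.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.
\item Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Mendo, L. (2024). Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.
\item Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 855--900.
\item Titchmarsh, E. C. (1939). \emph{The Theory of Functions}, 2nd ed. Oxford University Press.
\item Wand, M. P. and Jones, M. C. (1995). \emph{Kernel Smoothing}. Chapman and Hall.
\item Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.
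\end{list}}

\section*{Tables}
\begin{table}[H]
\caption{\footnotesize Univariate kernels with $a=\nu_0/2$. The last column gives the smoothness under which Theorem \ref{thm:avg} yields a maximal bias $o(n^{-1/2})$.}\label{tab}
\medskip\centering
\begin{tabular}{lcccc}
\toprule
Kernel & Order $r$ & $c_r/\nu_0^r$ & Efficiency & Smoothness\\
\midrule
Uniform & 2 & $-1/24$ & 0.930 & $s>1/3$\\
Epanechnikov & 2 & $-1/56$ & 1.000 & $s>1/3$\\
Biweight & 2 & $-9/1144$ & 0.994 & $s>1/3$\\
Triangular & 3 & $1/60$ & 0.986 & $s>3/10$\\
Dickman & $\infty$ & -- & 0.965 & $s>1/4$\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs}\label{app}
We drop the indices $ij$ when treating a single cell. Put $\ell(y)=|\{K>y\}|$ and
\[
L(t)=\frac{\Phi(t)}{t}=\int_0^\infty e^{-ty}\ell(y)\,dy.
\]
By Assumption \ref{ass:K}, $\ell$ is a probability density with finite moments. Hence $L$ and $\Phi$ are infinitely differentiable on $[0,\infty)$, with $L(0)=\Phi'(0)=1$ and $L'(0)=-\nu_0/2$. For $\alpha<1$, define $m_\alpha$ at $v=\Phi(t)$ by
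\begin{equation}\label{eq:m}
m_\alpha(v)=\frac{e^{-at}L(t)^{1+\alpha}}{\Phi'(t)},\qquad\text{so that}\qquad
e^{-at}\frac{dt}{t^{1+\alpha}}=m_\alpha(v)\frac{dv}{v^{1+\alpha}}.
\end{equation}
This function is positive, smooth and integrable on $[0,V)$, and $m_\alpha(0)=1$. By Frullani's integral, $\log(1+y/a)=\int_0^\infty(1-e^{-yt})e^{-at}t^{-1}dt$. Thus $\log(1+y/a)$ and $g_K(y)$ both have the form
\begin{equation}\label{eq:g}
g(y)=\int_0^V\big(1-e^{-y\,t(v)}\big)\,m(v)\frac{dv}{v},
\end{equation}
with $m=m_0$ and $m\equiv1$ respectively. We treat the two cases together.

For $0<v<V$, let
\[
K_v(u)=\frac{1-e^{-t(v)K(u)}}{v},\qquad q_v(x)=\int K_v(u)\,q(x+hu)\,du.
\]
Each $K_v$ is a symmetric probability density on $\{K>0\}$. Since $K_v\le\min\{Kt(v)/v,1/v\}$, we have $\sup_v\int K_v^2<\infty$, and $K_v\to K$ in $L^1$ as $v\to0$. We also record that
\begin{equation}\label{eq:inc}
g(y+K(u))-g(y)=\int_0^Ve^{-y\,t(v)}K_v(u)\,m(v)\,dv.
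\end{equation}

\subsection{An Integral Formula for the Bias}
\begin{lem}\label{lem:dec}
If $0<h^dVq(x)\le1$, then
\[
Eg(T(x))=\kappa+\log q(x)+B(q(x))+D(x),
\]
where $\kappa$ is the same for all cells and
\begin{align*}
B(z)&=\int_{h^dVz}^1\frac{(1-y)^n}{y}\,dy+\int_0^V(1-h^dvz)^n\,\frac{1-m(v)}{v}\,dv,\\
D(x)&=\int_0^V\!\!\int_{q(x)}^{q_v(x)}\omega(v,z)\,dz\,dv,\qquad \omega(v,z)=\lambda(1-h^dvz)^{n-1}m(v).
\end{align*}
\end{lem}
\begin{proof}
By independence, $Ee^{-t(v)T(x)}=(1-h^dvq_v(x))^n$. Tonelli's theorem gives
\[
Eg(T(x))=\int_0^V\{1-(1-h^dvq_v(x))^n\}\,m(v)\frac{dv}{v}.
\]
Replacing $q_v(x)$ by $q(x)$ subtracts $D(x)$ from this integral. In what remains, write $m=1-(1-m)$ and use
\[
\int_0^\pi\frac{1-(1-y)^n}{y}\,dy=H_n+\log\pi+\int_\pi^1\frac{(1-y)^n}{y}\,dy,\qquad \pi=h^dVq(x).
\]
The result follows with $\kappa=H_n+\log(h^dV)-\int_0^V(1-m(v))v^{-1}dv$.
\end{proof}

\begin{lem}\label{lem:lim}
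Let $I\subset(0,\infty)$ be a compact interval.
\begin{enumerate}
\item[(a)] For $j=0,1,2$, we have $\int_0^V\sup_{z\in I}|\partial_z^j\omega(v,z)|\,dv=O(1)$. If $\varphi$ is bounded and $\varphi(v)\to\varphi_0$ as $v\to0$, then for $z\in I$,
\[
\int_0^V\omega(v,z)\varphi(v)\,dv\to\frac{\varphi_0}{z},\qquad
\int_0^V\partial_z\omega(v,z)\varphi(v)\,dv\to-\frac{\varphi_0}{z^2}.
\]
\item[(b)] If $m\equiv1$, then $0\le B(z)\le e^{-\lambda Vz}/(\lambda Vz)$. If $m=m_0$ and $r<\infty$, then $B(z)=c_r(\lambda z)^{-r}(1+o(1))$ uniformly on $I$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) For large $n$ we have $|\partial_z^j\omega|\le\lambda(\lambda v)^je^{-c\lambda v}m(v)$ on $I$, for some $c>0$. The range $v>V/2$ contributes an exponentially small amount, because $m$ is integrable. On $[0,V/2]$ the function $m$ is bounded, and the claims follow from the substitution $y=\lambda v$ and dominated convergence.

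(b) The first term of $B$ is bounded as stated, because $(1-y)^n\le e^{-ny}$. For the second term, note that
\begin{equation}\label{eq:taylor}
\Phi'(t)\{1-m_0(\Phi(t))\}=\int\Big\{Ke^{-tK}-\int_a^{a+K}e^{-ty}dy\Big\}\,du.
\end{equation}
By (\ref{eq:ck}), the Taylor series of the right side at $0$ is $\sum_{k\geq1}c_kt^k/(k-1)!$. Hence $1-m_0(v)\sim c_rv^r/(r-1)!$ as $v\to0$. Split the integral as in (a), substitute $y=\lambda zv$, and use $\int_0^\infty y^{r-1}e^{-y}dy=(r-1)!$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:bias} and \ref{thm:exact}]
The constant $\kappa$ cancels in $\spm$, and $D=0$ in a flat window. This gives (\ref{eq:exact}). For twice continuously differentiable $q$, the symmetry of $K_v$ gives
\[
q_v(x)-q(x)=\frac{h^2}{2}\int u^t\nabla^2q(x)u\,K_v(u)\,du+o(h^2),
\]
uniformly in $v$. Lemma \ref{lem:lim}(a) then yields $\spm D_{ij}(x)=h^2b(x)+o(h^2)$, and Lemma \ref{lem:lim}(b) completes the bias statements. Finally, by (\ref{eq:g}),
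\[
g_K(y)-\log(1+y/a)=\text{constant}-\int_0^Ve^{-y\,t(v)}\frac{1-m_0(v)}{v}\,dv.
\]
The last integral is $O(1/y)$ because $t(v)\geq v$. As $T/\lambda\to q(x)$ in probability, we obtain $\check\theta-\widetilde\theta=O_P(\lambda^{-1})$.
\end{proof}

\subsection{Kernels of Infinite Order}
For $\alpha<1$, define the entire functions
\[
\psi_\alpha(t)=\int_0^1(1-e^{-ty})\,y^{-\alpha-1}dy,\qquad M_\alpha=1+\alpha\psi_\alpha.
\]
Put $L_0=e^{-\psi_0}$, and $L_\alpha=M_\alpha^{-1/\alpha}$ for $\alpha\ne0$. When $\alpha<0$, the function $M_\alpha$ is the Laplace transform of the Beta$(-\alpha,1)$ law, and is positive on $\mathbb R$. In all cases $L_\alpha$ is analytic near every point of $[0,\infty)$. Integration by parts gives
\begin{equation}\label{eq:M}
tM_\alpha'(t)=\alpha M_\alpha(t)-\alpha e^{-t}.
\end{equation}
Together with $t\psi_0'(t)=1-e^{-t}$, this shows that for every $\alpha<1$,
\begin{equation}\label{eq:ode}
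(tL_\alpha(t))'=e^{-t}L_\alpha(t)^{1+\alpha}.
\end{equation}

\begin{lem}\label{lem:ode}
Let $\alpha<1$ and $a>0$. The following are equivalent: $1-m_\alpha$ vanishes to infinite order at $0$; $L(t)=L_\alpha(at)$ for all $t\geq0$; $m_\alpha\equiv1$.
\end{lem}
\begin{proof}
Under the first condition, $(tL)'=e^{-at}L^{1+\alpha}$ holds as an identity of formal Taylor series at $0$. Write the series of $L$ as $1+\sum_{k\geq1}l_kt^k$. Comparing coefficients of $t^k$ expresses $(k-\alpha)l_k$ in terms of $l_1,\dots,l_{k-1}$, so the series is unique. By (\ref{eq:ode}) it is the series of $L_\alpha(at)$, which has positive radius of convergence.

Since $k!\,|l_k|=\int y^k\ell(y)\,dy$, it follows that $\int e^{\epsilon y}\ell(y)\,dy<\infty$ for some $\epsilon>0$. Thus $L$ is analytic on $(-\epsilon,\infty)$, and $L(t)=L_\alpha(at)$ for $t\geq0$ by analytic continuation. The second condition implies the third by (\ref{eq:m}) and (\ref{eq:ode}), and the third implies the first.
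\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dickman} and of (\ref{eq:harm})]
If $r<\infty$, choose a table with $\spm q_{ij}^{-r}\ne0$. Then Theorem \ref{thm:bias} contradicts (i), so (i) implies (ii).

By (\ref{eq:taylor}) and Lemma \ref{lem:ode}, (ii) is equivalent to $L(t)=L_0(at)$. The Laplace transform of Dickman's function is
\[
\int_0^\infty e^{-ty}\rho(y)\,dy=t^{-1}e^{-E_1(t)}=e^{\gamma}L_0(t);
\]
see Handa (2009, equation (4.8)). By uniqueness of Laplace transforms and right continuity of $\ell$, (ii) is therefore equivalent to (iii). These conditions give $m_0\equiv1$, hence (iv), and (iv) gives (i) by Theorem \ref{thm:exact}. Also, $c_1=0$ gives $a=\nu_0/2$.

The kernel (\ref{eq:KD}) satisfies (iii) with $a=e^{-\gamma}/V$. It satisfies Assumption \ref{ass:K} because $\int\rho=e^\gamma$ and $L_0$ is entire. For this kernel $Ee^{-t(v)aW_1}=1-v/V$, so by (iv) the left side of (\ref{eq:harm}) is $\int_0^V\{1-(1-v/V)^k\}v^{-1}dv=H_k$.
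\end{proof}

\subsection{The Best Exponent}
Under Poisson sampling in a flat window, the rescaled observations of one cell form a Poisson process of intensity $\lambda q$ on $\{K>0\}$. Hence $Ee^{-tT}=e^{-\lambda q\Phi(t)}$.

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(a) With $\mu=\lambda Vq$, we have
\[
Eg_K(T)=\int_0^\mu\frac{1-e^{-y}}{y}\,dy=\gamma+\log\mu+E_1(\mu).
\]
The parity term has mean $\int_0^1e^{-\mu(1+y)}(1+y)^{-1}dy=E_1(\mu)-E_1(2\mu)$, which gives the bias. That term is bounded by $1$. The Poincar\'e inequality for Poisson processes (Last and Penrose, 2018, Chapter 18) states that
\[
\operatorname{Var}g_K(T)\le\lambda q\int E\{g_K(T+K(u))-g_K(T)\}^2\,du.
\]
By (\ref{eq:inc}), Minkowski's inequality and $Ee^{-2t(v)T}\le e^{-\lambda qv}$, the right side is at most $C\lambda q\,(\int_0^Ve^{-\lambda qv/2}dv)^2=O(1/\mu)$.

(b) Take $\mu_{12}=\mu_{21}=\mu_{22}=n/4$ and $\mu_{11}=\mu\in[1,n/4]$, so that $\theta=\log\mu-\log(n/4)$. The numbers
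\[
\beta_n(k)=E(\widehat\theta_n\mid N_{11}=k)+\log(n/4)
\]
do not depend on $\mu$. Let $N$ be Poisson with mean $\mu$. The hypotheses and Jensen's inequality give
\[
|E\beta_n(N)-\log\mu|\le Ce^{-c\mu},\qquad E\{\beta_n(N)-\log\mu\}^2\le C.
\]
For $\mu=\max(k,1)$, Stirling's formula shows that $P(N=k)$ is at least a constant times $(1+k)^{-1/2}$. Hence $|\beta_n(k)|\le C'(1+k)$ for $k\le n/4$. Along a subsequence, $\beta_n$ converges pointwise to some $\beta$ satisfying this bound for all $k$. The second-moment bound gives uniform integrability for each fixed $\mu$. Therefore the entire function $G(z)=e^{-z}\sum_k\beta(k)z^k/k!$ satisfies
\[
|G(\mu)-\log\mu|\le Ce^{-c\mu}\quad(\mu\geq1),\qquad
|G(z)|\le C'(1+|z|)\,e^{|z|-\operatorname{Re}z}\quad(z\in\mathbb C).
\]
Suppose that $c>2$. Choose $c'\in(2,c)$, and set $F(z)=ze^{c'z}\{G(z)-\log z\}$ on the closed upper half-plane, with $F(0)=0$. Then $F$ is continuous, analytic in the interior and of exponential type. By the two bounds on $G$, it is $O(e^{-\epsilon|z|})$ along both halves of the real axis, for some $\epsilon>0$. By a theorem of Carlson, any function with these properties vanishes identically (Titchmarsh, 1939, Section 5.8). Hence $G(z)=\log z$, which contradicts the continuity of $G$ at $0$.
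\end{proof}

\subsection{The Admissible Powers}
\begin{lem}\label{lem:exist}
Let $\alpha<1$ and $\alpha\ne0$. There exist a kernel and a constant $a>0$ with $L(t)=L_\alpha(at)$ if and only if $\alpha>0$ or $-1/\alpha$ is a positive integer.
\end{lem}
\begin{proof}
For $0<\alpha<1$, the function $L_\alpha^{1+\alpha}=(1+\alpha\psi_\alpha)^{-1-1/\alpha}$ is the Laplace transform of a subordinator with exponent $\alpha\psi_\alpha$, evaluated at an independent Gamma$(1+1/\alpha,1)$ time. For $\alpha=-1/k$, it equals $M_\alpha^{k-1}$, the transform of a sum of $k-1$ independent beta variables. In both cases $e^{-t}L_\alpha(t)^{1+\alpha}=Ee^{-tY}$ for some $Y\geq1$. All moments of $Y$ are finite, by analyticity at $0$.

Let $W$ have law proportional to $y^{-1}P(Y\in dy)$. Choose a non-increasing function $Q$ on $(0,1)$ that carries the uniform law to the law of $W$. On the unit ball, of volume $V$, put $K(u)=aQ(\|u\|^d)$ with $a=1/(V\,EW)$. This kernel satisfies Assumption \ref{ass:K}, and
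\[
\Phi'(t)=aV\,E(We^{-atW})=Ee^{-atY}.
\]
By (\ref{eq:ode}), $\Phi(t)=tL_\alpha(at)$.

Conversely, let $\alpha<0$ and $L(t)=L_\alpha(at)$ for $t\geq0$. As in Lemma \ref{lem:ode}, $\ell$ has an exponential moment. Landau's theorem states that a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of that transform (Widder, 1941, Chapter II, Theorem 5b). Since $L_\alpha$ is analytic at every real point, $L$ is entire. So $L_\alpha$ extends to an entire function, and
\[
\frac{L_\alpha'}{L_\alpha}=-\frac1\alpha\,\frac{M_\alpha'}{M_\alpha}
\]
as meromorphic functions on $\mathbb C$.

The function $M_\alpha$ has a zero $z_0$. Otherwise, being of exponential type, it would equal $e^{cz}$ by Hadamard's theorem, and the beta law would be degenerate. By (\ref{eq:M}), $z_0M_\alpha'(z_0)=-\alpha e^{-z_0}\ne0$, so this zero is simple. Thus $L_\alpha'/L_\alpha$ has residue $-1/\alpha$ at $z_0$. Every residue of the logarithmic derivative of an entire function is an integer.
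\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pow}]
(a) For $y>0$,
\begin{equation}\label{eq:power}
\Gamma(-\alpha)\,y^\alpha=\lim_{\epsilon\to0}\Big\{\int_\epsilon^\infty e^{-ty}\frac{dt}{t^{1+\alpha}}-\frac{\epsilon^{-\alpha}}{\alpha}\Big\}.
\end{equation}
Put $y=T+a$ and take expectations. Monotone convergence applies, since for $\alpha>0$ the braces equal $\int_\epsilon^\infty(e^{-ty}-1)t^{-1-\alpha}dt$, while for $\alpha<0$ their second term tends to $0$. Now change variables by (\ref{eq:m}), and subtract (\ref{eq:power}) with $y=\lambda q$ and $\Phi(\epsilon)$ in place of $\epsilon$. As $\epsilon^{-\alpha}-\Phi(\epsilon)^{-\alpha}=O(\epsilon^{1-\alpha})$, we obtain
\[
E(T+a)^\alpha=(\lambda q)^\alpha-\frac1{\Gamma(-\alpha)}\int_0^\infty e^{-\lambda qv}\{1-m_\alpha(v)\}\frac{dv}{v^{1+\alpha}},
\]
where $m_\alpha=0$ on $[V,\infty)$.

If $m_\alpha\equiv1$ on $[0,V)$, this is the stated formula. Otherwise, by Lemma \ref{lem:ode}, $1-m_\alpha(v)\sim\zeta v^j$ for some $\zeta\ne0$ and $j\geq1$, and then
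\begin{equation}\label{eq:rel}
\frac{E(T+a)^\alpha}{(\lambda q)^\alpha}-1\sim-\frac{\zeta\,\Gamma(j-\alpha)}{\Gamma(-\alpha)}\,(\lambda q)^{-j}.
\end{equation}
Infinite order is therefore equivalent to $L(t)=L_\alpha(at)$. This determines $\ell$, and Lemma \ref{lem:exist} settles existence. Differentiating at $0$ gives $\nu_0/2=a/(1-\alpha)$.

(b) The expectation factorizes over the cells. If $\tau=1/k$ with $k\geq2$, apply (a) with $\alpha=\pm\tau$. If $\tau=1$, apply (a) with $\alpha=-1$ and take $a_{11}=a_{22}=0$. If $1/\tau$ is not an integer, then (\ref{eq:rel}) holds for cell $(1,2)$ with $\alpha=-\tau$. Take two tables that differ near $x$ only in $q_{12}$, and divide the expectation for each by its $OR^\tau$. The ratio of the two results differs from $1$ by a term of exact order $\lambda^{-j}$, so the two biases cannot both be $o(\lambda^{-j})$.
\end{proof}

\subsection{The Averaged Estimator}
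\begin{proof}[Proof of Theorem \ref{thm:avg}(a)]
Fix a cell, let $Z_k$ indicate that observation $k$ belongs to it, and put
\[
U=\int w(x)g(T(x))\,dx-\frac1n\sum_{k=1}^n\frac{w(X_k)Z_k}{q(X_k)}.
\]
Let $U'$ and $T'$ be obtained by setting $Z_n=0$. By symmetry, the Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}U\le nE(U-U')^2$. By (\ref{eq:inc}) with $v=y/\lambda$,
\[
n(U-U')=Z_n\int_0^\infty\big\{\xi_n(y)-w(X_n)e^{-yq(X_n)}\big\}\,dy,
\]
where $\xi_n(y)=0$ for $y\geq\lambda V$, and otherwise
\[
\xi_n(y)=m(y/\lambda)\int w(X_n-hu)\,e^{-t(y/\lambda)T'(X_n-hu)}K_{y/\lambda}(u)\,du.
\]
The process $T'$ is independent of $X_n$, and $T'(x)/\lambda\to q(x)$ in $L^2$ uniformly on the support of $w$. Also $\lambda t(y/\lambda)\to y$ and $m(y/\lambda)\to1$. Hence the term in braces tends to $0$ in $L^2$ for each $y$.

Since $Ee^{-2t(v)T'(x)}\le e^{-(n-1)h^dv/A}$, Minkowski's inequality gives $\|\xi_n(y)\|_2\le Cm(y/\lambda)e^{-cy}$ for some $c>0$. The range $y>\lambda V/2$ is therefore negligible, and dominated convergence applies to the rest. Thus $\operatorname{Var}U=o(1/n)$.

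Summing over cells, the centered estimator differs by $o_P(n^{-1/2})$ from the average of the i.i.d.\ variables $w(X_k)\spm Z_k^{ij}/q_{ij}(X_k)$. These have mean $0$ and variance $\sigma^2$, which proves the limit law.

Finally, $\lambda/(T(x)+a)\to1/q(x)$ in probability. Because $\Phi(t)\geq\Phi(1)\min(t,1)$,
\[
E\frac{\lambda^2}{(T(x)+a)^2}\le\lambda^2\int_0^\infty te^{-at-\lambda\Phi(t)/A}\,dt=O(1)
\]
uniformly on the support of $w$. Hence $\widehat\sigma^2\to\sigma^2$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}(b) and (c)]
By Lemma \ref{lem:dec}, the bias is $\spm\int w\{B(q_{ij})+D_{ij}\}$. Lemma \ref{lem:lim}(b) controls the terms in $B$. Since $|q_v-q|\le Ah^s$, Lemma \ref{lem:lim}(a) gives
\[
\int wD=\int_0^V\!\!\int F_v(x)\{q_v(x)-q(x)\}\,dx\,dv+O(h^{2s}),\qquad F_v(x)=w(x)\,\omega(v,q(x)).
\]
It also shows that $F_v$ is $s$-H\"older with a constant $C_v$ satisfying $\int_0^VC_v\,dv=O(1)$. By the symmetry of $K_v$, the inner integral equals
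\[
-\frac12\iint K_v(u)\{F_v(x+hu)-F_v(x)\}\{q(x+hu)-q(x)\}\,du\,dx=O(C_vh^{2s}).
\]
This proves (c) and the upper bound in (b).

For the lower bound, the constant table $q_{11}=q_{22}=1/3$, $q_{12}=q_{21}=1/6$ has bias of exact order $\lambda^{-r}$. Next take
\[
q_{11}=\tfrac14+\eta,\quad q_{22}=\tfrac14-\eta,\quad q_{12}=q_{21}=\tfrac14,\qquad \eta(x)=\tfrac14h^s\cos(x_1/h),
\]
which lies in $\mathcal P_s$ for small $h$. Smoothing by $K_v$ multiplies $\eta$ by $\chi(v)=\int K_v(u)\cos u_1\,du$. As $v\to0$, this tends to $\chi_0=\int K(u)\cos u_1\,du\in(0,1)$. Expand $\omega(v,z)$ about $z=1/4$ in the definition of $D$. The terms linear in $\eta$ cancel between the two cells, and Lemma \ref{lem:lim}(a) gives
\begin{align*}
D_{11}+D_{22}&=\eta^2\int_0^V\partial_z\omega(v,\tfrac14)\{\chi(v)^2-1\}\,dv+O(h^{3s})\\
&=h^{2s}\{(1-\chi_0^2)\cos^2(x_1/h)+o(1)\},
\end{align*}
uniformly on the support of $w$. By the Riemann--Lebesgue lemma, $\int w(x)\cos^2(x_1/h)\,dx\to1/2$. The bias for this table is therefore at least $ch^{2s}-C\lambda^{-r}$, for some $c,C>0$. Together with the constant table, this shows that the maximal bias is at least a positive multiple of $h^{2s}+\lambda^{-r}$.
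\end{proof}
\end{document}
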